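# Minimax Rates for Registration-Free Supervised Tensor-PLS

Claude

*Autonomous unpublished manuscript*

## Abstract

RAW-PLS predicts a response from an unaligned point cloud with $C$ channels by transporting it onto a learned template of $K$ atoms. The transport consists of $S$ fused Gromov–Wasserstein steps, each with $J$ Sinkhorn iterations at regularization $\varepsilon$. Faes and Amir Haeri proved an $N^{-1/2}$ excess-risk bound that grows with $J$ and with the size of the clouds. We determine the minimax rate for bounded data. For a fixed architecture it is $\Theta(\log\log N/N)$. A weighted average of two RAW-PLS predictors attains this rate, while no estimator restricted to one predictor improves on $N^{-1/2}$. For every architecture we prove the bound $KC\,(S\log\frac1{\varepsilon b_0}+\log N)/N$, where $b_0$ is the floor on atom masses, with no dependence on $J$ or on cloud size. For small $\varepsilon$ we prove a matching lower bound of order $KCS\log(1/\varepsilon)/N$, valid for every $J$. It comes from planar clouds on which the transport extracts digits from the template coordinates.

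**Keywords:** fused Gromov–Wasserstein, tensor partial least squares, algorithm unrolling, minimax rate, aggregation

## 1. Introduction

Lesions from different patients share no voxel grid. RAW-PLS [1] therefore represents each lesion as a weighted point cloud, transports it onto a learned template, and regresses on the features that each atom receives. The transport is a fixed unrolled algorithm, so the predictors form an explicit parametric class.

The consistency theorem for this class [1, Theorem 2] bounds the excess risk of empirical risk minimization (ERM) by

$$O_p\Big(\sqrt{KC\log\Lambda_\varepsilon/N}\Big),\qquad \log\Lambda_\varepsilon\ \text{of order}\ SJ\log\frac1{\varepsilon\rho^2}.\tag{1}$$

Here $\rho$ is a floor on all point weights and atom masses, so $\rho\le1/m$ for clouds of $m$ points. That paper leaves open a minimax lower bound, the effect of a misspecified $K$, and the extension to low-rank multilinear heads.

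*What the bound leaves undecided.* Bound (1) multiplies the Lipschitz constants of all unrolled operations. It does not tell us which operations add statistical complexity, or whether the square root is necessary. We answer both questions.

*Contributions.*

1. **The exact rate in $N$.** For a fixed architecture, the minimax excess risk has order $\log\log N/N$. Among single-template estimators it has order $N^{-1/2}$ (Theorem 2).
2. **Bounds for every architecture.** We remove $J$ and the point-weight floor from (1), and we remove the square root by using two templates. The bounds allow a misspecified $K$ and multilinear heads (Theorem 1 and Remark 1).
3. **The exact dependence on the architecture at small $\varepsilon$.** The factor $KCS\log(1/\varepsilon)$ is necessary for every estimator and every $J$, even when the model is well specified (Theorem 3).

## 2. Related work

### 2.1. Fast rates under squared loss

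Our two-template estimator is Audibert's star estimator [2], and we analyze it by the offset method of Liang, Rakhlin and Sridharan [3]. For a Lipschitz parametric class, this theory gives the rate $\log N/N$ [3, 4]. That nonconvexity can force the rate $N^{-1/2}$ is also a known mechanism [5, 6], which we verify for RAW-PLS.

Going below $\log N/N$ requires covering the directions of a polynomial image in $\mathbb R^N$. The general bounds of Zhang and Kileel [7] contain the logarithm of the ambient dimension, which here is $\log N$. We avoid it by combining Warren's theorem [8] with Dudley's random separation argument [9].

### 2.2. Learnable templates and Sinkhorn stability

Trainable transport references appear in [10, 11]. For Sinkhorn's algorithm, geometric contraction [12], sublinear rates [13], stability in the marginals uniformly over iterations [14], and convergence of derivatives [15] are known. Lemma 1 is an auxiliary estimate in this line. We prove it in the form we need and do not optimize its exponent.

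### 2.3. Capacity of unrolled computations

Covering-number bounds for unrolled sparse recovery are given in [16]. Our depth lower bound borrows two ideas from neural networks: digit extraction by iterated maps [17, 18], and the use of a clock to run a directed computation in a symmetric network [19]. The work lies in realizing them with a given distance kernel, bounded planar clouds, and any number of Sinkhorn normalizations.

## 3. Method

### 3.1. Clouds, templates and unrolled transport

A cloud is a probability measure $\mu=\sum_i a_i\delta_{(p_i,f_i)}$ with finitely many locations $p_i\in\Omega\subseteq\mathbb R^d$ and features $f_i\in\mathbb R^C$. A template consists of atom features $g_k\in\mathbb R^C$, latent positions $L_k\in\mathbb R^r$, a probability vector $b\in\mathbb R^K$, and a diagonal metric $W$. For a fixed 1-Lipschitz kernel $\kappa$ with values in $[0,1]$, set $\mathsf C_{ii'}=\kappa(\|p_i-p_{i'}\|)$ and $\mathsf D_{kl}=\kappa(\|L_k-L_l\|)$.

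For a matrix $X$ with entrywise exponential $e^X$, start from $u=\mathbf 1$, $v=\mathbf 1$ and repeat the updates $u\leftarrow a\oslash(e^Xv)$, $v\leftarrow b\oslash((e^X)^\top u)$ a total of $J\ge1$ times. Write $\mathrm{Sk}_J(X,b)=\operatorname{diag}(u)e^X\operatorname{diag}(v)$. The transport of [1] is defined by $T^{(0)}=ab^\top$ and $T^{(s+1)}=\mathrm{Sk}_J(X^{(s)},b)$, where

$$-\varepsilon X^{(s)}_{ik}=(1-\alpha)\|f_i-g_k\|_W^2+\alpha\Big(\sum_{i'}\mathsf C_{ii'}^2a_{i'}+\sum_l\mathsf D_{kl}^2b_l-2(\mathsf CT^{(s)}\mathsf D)_{ik}\Big).\tag{2}$$

Every $T^{(s)}$ has column sums $b$. The predictor after $S\ge1$ steps is therefore

$$h(\mu)=\sum_k\langle\beta_k,(b_k,z_k)\rangle,\qquad z_k=b_k^{-1}\sum_iT^{(S)}_{ik}f_i .$$

Let $\mathcal H$ be the class of these predictors, with parameters bounded as in Assumption 1 of the appendix. In particular $b_k\ge b_0$.

### 3.2. One-template and two-template estimators

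We observe $N$ independent pairs $(\mu_n,Y_n)$ with law $P$ and empirical law $P_N$. Write $\ell_f=(f(\mu)-Y)^2$ and $\mathcal E(f)=P\ell_f-\min_{h\in\mathcal H}P\ell_h$.

The ERM $\hat h$ minimizes $P_N\ell_h$ over $\mathcal H$. The two-template estimator $\tilde h$ minimizes the same criterion over

$$\{(1-t)\hat h+th:\ h\in\mathcal H,\ t\in[0,1]\}.$$

It reads locations only through $\mathsf C$, so it remains invariant under isometries.

### 3.3. Minimax risks

Let $\mathfrak M_N=\inf_{\hat f}\sup_P\mathbb E\,\mathcal E(\hat f)$, where $\hat f$ is any estimator and $P$ is any law with features bounded as in Assumption 1 and $|Y|\le1$. Let $\mathfrak M_N^{\rm one}$ be the same quantity for estimators with values in $\mathcal H$.

## 4. Theoretical guarantees

This section summarizes the results. Appendix A contains the formal statements and proofs.

Fix any architecture with $K\ge2$, $C\ge4$ and $\alpha<1$, such as the one with $K=16$, $C=4$, $S=5$, $J=25$ used in [1]. Theorem 2 shows that, as $N\to\infty$,

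$$\mathfrak M_N\asymp\frac{\log\log N}{N},\qquad \mathfrak M_N^{\rm one}\asymp\frac1{\sqrt N}.$$

The two rates are attained by $\tilde h$ and $\hat h$ respectively. In particular, no estimator has the parametric rate $1/N$ uniformly over laws.

The dependence on the architecture is governed by

$$\mathcal V=KCS\log\frac1{\varepsilon b_0}.$$

Theorem 1 gives $\mathbb E\,\mathcal E(\hat h)\lesssim\sqrt{\mathcal V/N}$ and $\mathbb E\,\mathcal E(\tilde h)\lesssim(\mathcal V+KC\log N)/N$, uniformly in $J$ and in the clouds. ERM also has the second bound when the regression function lies in $\mathcal H$.

Theorem 3 shows that $\mathcal V$ cannot be reduced in general. For a monotone, nondegenerate kernel, small $\varepsilon$, and $K,C,S\le\varepsilon^{-1/4}$, it gives

$$\mathfrak M_N\asymp\min\Big\{1,\frac{KCS\log(1/\varepsilon)}N\Big\}\qquad\text{for all }J\ge1\text{ and }N\le\varepsilon^{-S}.$$

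## 5. Discussion

*Positioning.* The table compares the results with the earlier guarantee.

| Question | Theorem 2 of [1] | This paper |
|---|---|---|
| Rate in $N$ | $N^{-1/2}$ | $\log\log N/N$, optimal |
| Sinkhorn iterations | complexity linear in $J$ | no dependence |
| Cloud size | enters through $\rho$ | no dependence |
| $K,C,S,\varepsilon$ | upper bound | matching bounds at small $\varepsilon$ |
| Single-template estimators | upper bound | $N^{-1/2}$ is optimal |

*Caveats and limitations.* The proof of (1) uses a bounded loss and makes no use of the latent-atom generative model of [1]. We work at the same distribution-free level. Our upper bounds apply within that model, but our lower bounds are not claimed for it. The $\log\log N$ lower bound uses point weights that shrink with $N$.

Theorem 3 requires $\varepsilon$ to be polynomially small in $K$, $C$ and $S$, so it does not cover the experimental value $\varepsilon=0.03$. As in (1), we assume exact minimization of the squared loss. We neither use nor address the identifiability claims of [1].

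## 6. Conclusion

A second template changes the worst-case excess risk of RAW-PLS from $N^{-1/2}$ to the optimal $\log\log N/N$. At small regularization, the sample size required grows linearly with the number of outer steps and is unaffected by the number of inner iterations. The exact growth in $S$ at fixed $\varepsilon$ remains open.

## Appendix A. Full proofs

### A.1. Setup and notation

**Assumption 1 (Boundedness).** Let $K\ge2$, $\alpha\in[0,1]$, $0<\varepsilon\le1$, $0<b_0\le1/(2K)$ and $R\ge1$. All features satisfy $\|f_i\|\le R$. The class $\mathcal H$ consists of all predictors with $\|g_k\|,\|L_k\|\le R$, $W_{cc}\in[0,R]$, $b_k\ge b_0$ and $\sum_k\|\beta_k\|\le1$.

This assumption is in force throughout. It gives $|h|\le\sqrt{1+R^2}$, and $\mathcal H$ is closed under multiplication by $[-1,1]$. Unless stated otherwise, implicit constants depend only on $R$ and $r$. The letter $c$ denotes positive constants that may change. Matrix norms are entrywise.

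Write $\operatorname{osc}w=\max_kw_k-\min_kw_k$. Positive probability vectors satisfy

$$\max\{\|p-p'\|_1,\ \|\log(p/p')\|_\infty\}\le\operatorname{osc}\log(p/p').\tag{3}$$

Indeed, $\frac12\|p-p'\|_1$ is at most each of $\max\log(p/p')$ and $\max\log(p'/p)$.

In terms of $\psi=\log v$, define

$$\pi_{ik}(\psi)=\frac{e^{X_{ik}+\psi_k}}{\sum_le^{X_{il}+\psi_l}},\qquad \hat b_k(\psi)=\sum_ia_i\pi_{ik}(\psi).$$

Sinkhorn's algorithm becomes $\psi_0=0$, $\psi_{j+1}=\psi_j+\log(b/\hat b(\psi_j))$, and

$$\mathrm{Sk}_J(X,b)_{ik}=a_i\,\pi_{ik}(\psi_{J-1})\,b_k/\hat b_k(\psi_{J-1}).\tag{4}$$

Terms of $X_{ik}$ that do not depend on $k$ have no effect. The Jacobian of the update is the stochastic matrix $\mathsf P_{kl}=\sum_ia_i\pi_{ik}\pi_{il}/\hat b_k$. The update is therefore nonexpansive for $\operatorname{osc}$, and

$$\delta_j:=\operatorname{osc}(\psi_{j+1}-\psi_j)=\operatorname{osc}\log\big(b/\hat b(\psi_j)\big)\quad\text{is nonincreasing in }j.\tag{5}$$

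### A.2. Stability and entropy

**Lemma 1 (Inner iterations).** *Let $b,b'$ have entries at least $b_0$, let $\zeta=\operatorname{osc}\log(b/b')$, and let $H\ge b_0^{-1}+2\max(\|X\|_\infty,\|X'\|_\infty)$. For every $a$ and $J$,*

$$\|\mathrm{Sk}_J(X,b)-\mathrm{Sk}_J(X',b')\|_1\lesssim H^8\big(\|X-X'\|_\infty+\sqrt\zeta\big).$$

*Proof. Step 1: path length.* The formula $v=b\oslash((e^X)^\top u)$ gives $\operatorname{osc}\psi_j\le H$, so $\delta_j\le\delta_0\le H$. On the convex set $\{\operatorname{osc}\psi\le H\}$, all entries of $\pi$ and $\mathsf P$ are at least $e^{-3H}$. Hence $\delta_{j+1}\le(1-e^{-3H})\delta_j$.

Put $r_j=\|\hat b(\psi_j)-b\|_1$. Then $r_j\le\delta_j\le H^2r_j$. The first inequality is (3). The second follows from $\delta_j\le H$ when $r_j\ge b_0$, and from $\delta_j\le2r_j/b_0$ otherwise.

The convex function $F(\psi)=\sum_ia_i\log\sum_ke^{X_{ik}+\psi_k}-\langle b,\psi\rangle$ has gradient $\hat b-b$. The inequalities of Jensen and Pinsker give $F(\psi_j)-F(\psi_{j+1})\ge\mathrm{KL}(b\,\|\,\hat b(\psi_j))\ge r_j^2/2$. Therefore

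$$\frac{n\,\delta_{2n}^2}{2H^4}\le F(\psi_n)-F(\psi_{2n})\le\langle\hat b(\psi_n)-b,\psi_n-\psi_{2n}\rangle\le H\delta_n .$$

By induction, $n\delta_n\le8H^5$ when $n$ is a power of two. By (5), $\delta_j\le16H^5/j$ for all $j\ge1$. Using this bound up to $j=\lceil e^{3H}\rceil$ and geometric decay afterwards, we obtain $\sum_j\delta_j\lesssim H^6$.

*Step 2: a linear system.* Suppose $e_{ikl}=-e_{ilk}$ and $|e_{ikl}|\le\bar e$. The system

$$\sum_{i,l}a_i\pi_{ik}\pi_{il}(e_{ikl}+w_k-w_l)=0\qquad(1\le k\le K)\tag{6}$$

is a Laplace equation on a connected weighted graph, with a source of sum zero. It has a unique solution of sum zero. Choose a gap between consecutive sorted values of $w$, and sum (6) over the indices $k$ above it. Terms with both $k$ and $l$ above the gap cancel, so the gap is at most $\bar e$. Thus $\operatorname{osc}w\le(K-1)\bar e$.

*Step 3: dependence on $X$.* Differentiate in a direction $E$ with $\|E\|_\infty\le1$, and let $w_j$ be the derivative of $\psi_j$. Let $w^*(\psi)$ solve (6) with $e_{ikl}=E_{ik}-E_{il}$, so that $\operatorname{osc}w^*\le2(K-1)$. The left side of (6) at $(\psi_j,w_j)$ is the total derivative of $\hat b_k(\psi_j)$. Hence

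$$w_{j+1}-w^*(\psi_j)=\mathsf P(\psi_j)\big(w_j-w^*(\psi_j)\big).$$

Along the segment from $\psi_j$ to $\psi_{j+1}$, the derivative of $w^*$ solves (6) with

$$e_{ikl}=(E_{ik}-E_{il}+w^*_k-w^*_l)\,\tfrac{d}{dt}\log(\pi_{ik}\pi_{il}),\qquad |e_{ikl}|\le4K\delta_j .$$

It follows that $\operatorname{osc}(w^*(\psi_{j+1})-w^*(\psi_j))\le4K^2\delta_j$. Since $w_0=0$ and $K\le H$, we get $\operatorname{osc}w_j\le4K+4K^2\sum_n\delta_n\lesssim H^8$ for all $j$.

By (4), the logarithm of each entry of the plan has derivative $O(H^8)$. The plan has mass one, so integrating from $X$ to $X'$ gives the first term of the bound.

*Step 4: dependence on $b$.* Take $X=X'$ and $j=J-1$, and call the two plans $T,T'$. We may assume $0<\zeta\le1$. Nonexpansiveness gives $\operatorname{osc}(\psi_j-\psi_j')\le\min(j\zeta,2H)$. If $j\le\zeta^{-1/2}$, then (3) and (4) give $\|T-T'\|_1\le2(2j+1)\zeta\le6\sqrt\zeta$.

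Otherwise let $\Pi_{ik}=a_i\pi_{ik}(\psi_j)$, and define $\Pi'$ likewise. Step 1 gives $\|T-\Pi\|_1=r_j\le16H^5\sqrt\zeta$, and the same bound for $T'$. Pinsker's inequality, applied in both directions, gives

$$\|\Pi-\Pi'\|_1^2\le\langle\hat b(\psi_j)-\hat b(\psi'_j),\psi_j-\psi'_j\rangle\le\Big(\frac{32H^5}j+\zeta\Big)\min(j\zeta,2H)\lesssim H^5\zeta.\qquad\square$$

**Lemma 2 (Entropy).** *In the supremum norm over all clouds, $\mathcal H$ is compact, and its covering numbers satisfy $\log\mathcal N(t)\lesssim\mathcal V+KC\log(1/t)$ for $0<t\le1$.*

*Proof.* Lemma 1 applies at every outer step with $H=c/(\varepsilon b_0)$. Consider two parameter choices that differ by at most $\tau\le1$, using Euclidean norms for each $g_k$ and $L_k$, maximum norms for $b$ and $W$, and $\sum_k\|\beta_k\|$ for the head.

Let $e_s$ be the $\ell_1$ distance between their plans at step $s$. Then $e_0\le K\tau$ and $\zeta\le2\tau/b_0$. By (2), their matrices $X^{(s)}$ differ by $O((K\tau+e_s)/\varepsilon)$. Thus $e_{s+1}\le cH^{10}(e_s+\sqrt\tau)$, and the predictors differ by at most $H^{cS}\sqrt\tau$.

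The parameter set is compact and has a $\tau$-net of size $(c/\tau)^{O(KC)}$. Take $\tau=t^2H^{-2cS}$. $\square$

### A.3. Excess-risk bounds

Let $\mathcal H_2$ be the set of convex combinations of two members of $\mathcal H$. Let $\sigma\in\{\pm1\}^N$ be uniformly random. We use two standard inequalities.

- *Chaining* [20, §2.2]. If $V\subset\mathbb R^N$ has Euclidean packing numbers $m(t)$, then $\sup_{v,v'\in V}\langle\sigma,v-v'\rangle$ has $L^2$ norm at most $c\int_0^\infty\sqrt{\log m(t)}\,dt$.
- *Contraction* [21, Lemma 5]. For 1-Lipschitz functions $\phi_n$ and any function $U$ on $V$, we have $\mathbb E\sup_{v\in V}[U(v)+\sum_n\sigma_n\phi_n(v_n)]\le\mathbb E\sup_{v\in V}[U(v)+\langle\sigma,v\rangle]$.

The next lemma is the argument of [3], arranged for our two applications.

**Lemma 3 (Reduction to directions).** *Suppose $|Y|\le1$ and every member of $\mathcal H_2$ is uniformly within $1/N$ of a member of a class $\mathcal G$. For clouds $\mu_1,\dots,\mu_N$ and $y\in\mathbb R^N$, let $V$ consist of the nonzero vectors $(g(\mu_n)-y_n)_n$, $g\in\mathcal G$, scaled to unit length. Suppose that always $\mathbb E\sup_{v\in V}\langle\sigma,v\rangle^2\le w$, where $w\ge1$. Put $f^*=\mathbb E[Y\mid\mu]$ and $A=\min_{h\in\mathcal H}P(h-f^*)^2$. Then*

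$$\mathbb E\,\mathcal E(\tilde h)\lesssim w/N,\qquad \mathbb E\,\mathcal E(\hat h)\lesssim\sqrt{Aw/N}+w/N .$$

*Proof.* Fix $f_0\in\mathcal H\cup\{f^*\}$ and $0<\gamma\le1/2$, and write $g=f-f_0$. For either choice $P'\in\{P,P_N\}$, we claim that

$$\mathbb E\sup_{f\in\mathcal H_2}\big[(P-P_N)(\ell_f-\ell_{f_0})-\gamma P'g^2\big]\lesssim\frac w{\gamma N}.\tag{7}$$

The bracket equals $(P-P_N)(\ell_f-\ell_{f_0}\pm\frac\gamma2g^2)-\frac\gamma2(P+P_N)g^2$. Introduce an independent second sample. The last term is unchanged when points are swapped between the samples, so symmetrization and contraction bound the left side of (7) by

$$\frac2N\,\mathbb E\sup_f\Big[c\sum_n\sigma_ng(\mu_n)-\frac\gamma2\sum_ng(\mu_n)^2\Big].$$

Replacing $f$ by its approximant in $\mathcal G$ costs $O(1/N)$. Maximizing over the length of the vector $(g(\mu_n))_n$ then proves (7).

For $\tilde h$, let $h^*$ minimize the risk over $\mathcal H$, and put $D=P_N(\ell_{h^*}-\ell_{\tilde h})$. Comparison with the midpoint of $\hat h$ and $h^*$ gives $D\ge\frac14P_N(\hat h-h^*)^2$. Also, $\tilde h$ is the empirical projection of $Y$ onto a segment containing $\hat h$, so $D\ge P_N(\tilde h-\hat h)^2$. Together these give $D\ge\frac19P_N(\tilde h-h^*)^2$. Apply (7) with $f_0=h^*$, $P'=P_N$ and $\gamma=1/9$.

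For $\hat h$, we have $\mathbb EP_N(\ell_{\hat h}-\ell_{f^*})\le A$ and $P(\ell_{\hat h}-\ell_{f^*})=P(\hat h-f^*)^2=A+\mathcal E(\hat h)$. Applying (7) with $f_0=f^*$ and $P'=P$ gives $\mathbb E\,\mathcal E(\hat h)\lesssim\gamma A+w/(\gamma N)$. Optimize over $\gamma$. $\square$

**Theorem 1 (Upper bounds for every architecture).** *If $\mathbb EY^2\le1$, then $\mathbb E\,\mathcal E(\hat h)\lesssim\sqrt{\mathcal V/N}$. If $|Y|\le1$, then with $\tau_N=(\mathcal V+KC\log N)/N$ and $A$ as in Lemma 3,*

$$\mathbb E\,\mathcal E(\tilde h)\lesssim\tau_N,\qquad\mathbb E\,\mathcal E(\hat h)\lesssim\sqrt{A\tau_N}+\tau_N .$$

*The constants depend only on $R$ and $r$.*

*Proof.* We have $0\in\mathcal H$ and $|\ell_h-\ell_{h'}|\lesssim(1+|Y|)\|h-h'\|_\infty$. Symmetrization, chaining conditional on the data, and Lemma 2 give

$$\mathbb E\,\mathcal E(\hat h)\le2\,\mathbb E\sup_h|(P-P_N)(\ell_h-\ell_0)|\lesssim\mathbb E\sqrt{P_N(1+|Y|)^2}\,\sqrt{\mathcal V/N}\lesssim\sqrt{\mathcal V/N}.$$

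For the other bounds, let $\mathcal G$ be a minimal $1/N$-net of $\mathcal H_2$. The sub-Gaussian maximal inequality and Lemma 2 allow $w\lesssim\log(2|\mathcal G|)\lesssim N\tau_N$ in Lemma 3. $\square$

**Remark 1.** A misspecified $K$ affects only $A$, which is absent from the bound for $\tilde h$.

The head can also be changed. Consider a uniformly bounded function of $b$, $z$ and the geometry readout $(T^\top\mathsf CT)_{kl}/(b_kb_l)$, with parameters in $[-1,1]^p$. Suppose it is $\Lambda$-Lipschitz in all arguments for the maximum norm, with $\Lambda\ge2$. The proof of Lemma 2 then gives $\log\mathcal N(t)\lesssim\mathcal V+(KC+p)\log(\Lambda/t)$. Theorem 1 follows with this entropy and with constants depending on the uniform bound. This covers low-rank multilinear heads with bounded factors, and linear heads in a Euclidean ball.

Vector responses can be handled by applying $\tilde h$ to each coordinate.

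### A.4. The exact rate for a fixed architecture

**Lemma 4 (Testing).** *Let $D\ge32$. Suppose there are clouds $\mu_1,\dots,\mu_D$ and predictors $h_\omega\in\mathcal H$, $\omega\in\{\pm1\}^D$, with $\gamma\le\omega_jh_\omega(\mu_j)\le3\gamma$ for all $j$ and $\omega$. Then $\mathfrak M_N\gtrsim\min(\gamma^2,D/N)$, even over laws with $f^*\in\mathcal H$.*

*Proof.* Scale the heads so that $\gamma$ becomes $\gamma'=\min(\gamma,1/6,c\sqrt{D/N})$. Let $\mu$ be uniform on the given clouds, and let $Y\in\{\pm1\}$ have conditional mean $h_\omega(\mu)$. The excess risk is then the squared $L^2$ distance to $h_\omega$.

By the Varshamov–Gilbert bound [22, Lemma 2.9], there are at least $2^{D/8}$ sign vectors at mutual Hamming distance at least $D/8$. Their predictors are at squared distance at least $\gamma'^2/2$. The divergence between any two sample laws is $O(N\gamma'^2)$, which is at most $D/50$ for small $c$. Fano's inequality shows that every test among these laws errs with probability at least $1/2$. The bound follows by rounding an estimator to the nearest of these predictors. $\square$

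**Theorem 2 (Minimax rates in the sample size).** *Fix an architecture with $C\ge4$ and $\alpha<1$. For all sufficiently large $N$,*

$$\mathfrak M_N\asymp\frac{\log\log N}N,\qquad\mathfrak M_N^{\rm one}\asymp\frac1{\sqrt N},$$

*with constants depending on the architecture. The rates are attained by $\tilde h$ and $\hat h$ respectively. The first lower bound holds even over laws with $f^*\in\mathcal H$.*

*Proof.* In this proof, constants may depend on the whole architecture, but not on the clouds.

*Step 1: polynomial approximation.* Treat the entries of $\mathsf D$ as parameters, and write $\Xi=((g_k),\mathsf D,b,W,\beta)\in\mathbb R^p$. Express the algorithm through the arrays $X^{(s)}_{ik}$, $u_i/a_i$, $v_k$ and $T^{(s)}_{ik}/a_i$. It then consists of a fixed number of array operations: entrywise sums and products, sums over atoms or channels, $a$-weighted averages, exponentials and reciprocals. At admissible parameters, all arrays are bounded and all denominators are bounded away from zero, uniformly over clouds.

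Induction over these operations gives a radius $t_0>0$ with the following property. On the complex polydisc of radius $t_0$ about any admissible $\Xi_0$, each array is holomorphic and lies entrywise within $c\|\Xi-\Xi_0\|_\infty$ of its value at $\Xi_0$. By Cauchy's estimate on complex lines, the Taylor polynomial of $\Xi\mapsto h(\mu)$ of degree $n$ has error $O(2^{-n})$ on the polydisc of radius $t_0/2$.

Finitely many of these smaller polydiscs cover the admissible set. With $n\asymp\log N$, we may therefore take $\mathcal G$ in Lemma 3 to be a union of $O(1)$ families. Within each family, $g(\mu)$ is a polynomial of degree at most $n+1$ in $p'=2p+1$ parameters.

*Step 2: the upper bounds.* Let $V$ be as in Lemma 3, and take $m$ points of $V$ at mutual distance at least $t\in(0,2]$. A random hyperplane through the origin separates a given pair with probability at least $t/\pi$. By a union bound, some $k=p'+\lceil(2\pi/t)\log m\rceil$ such hyperplanes avoid all $m$ points and separate every pair.

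Within one family, the side of a hyperplane on which a point lies is the sign of a polynomial in the parameters. Warren's theorem [8] states that $k\ge p'$ polynomials of degree at most $n+1$ in $p'$ variables have at most $(4e(n+1)k/p')^{p'}$ strict sign patterns. Hence

$$m\lesssim\big(n(1+\log m)/t\big)^{p'},\qquad\text{so}\qquad\log m\lesssim\log(4n/t).$$

Chaining gives $w\lesssim\log n\lesssim\log\log N$, and Lemma 3 proves the upper bound for $\tilde h$. The upper bound for $\hat h$ is in Theorem 1.

*Step 3: probe clouds.* Take $L_k=0$, $W=I$ and uniform $b$. The structural part of (2) then does not depend on $k$. Using four channels, and for any integers $1\le l\le n$, let $h_l$ have atoms

$$g_1=\tfrac12\big(1,\ l/n,\ \sqrt{1-l^2/n^2},\ 0\big),\qquad g_k=\tfrac12(0,0,\sqrt2,0)\quad(k\ge2),$$

and let it output the fourth coordinate of $z_1$. All atoms have the same norm.

For $v\in\mathbb R^n$ with small $\|v\|_1$, let $\mu_v$ put mass $|v_i|$ on the feature $\frac12(i/n,1,0,\operatorname{sign}v_i)$ and its remaining mass on the feature $0$. The locations are arbitrary.

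At $\psi=0$, the feature $0$ is spread uniformly over the atoms, so $\delta_0\lesssim\|v\|_1$. By (5), both $\delta_{J-1}$ and $\operatorname{osc}\psi_{J-1}$ are $O(\|v\|_1)$. Formula (4) now gives, uniformly in $n$,

$$h_l(\mu_v)=(Bv)_l+O(\|v\|_1^2),\qquad B_{li}=\frac K2\,\frac{x_i}{x_i+y_l},\tag{8}$$

where $x_i=e^{\nu i/n}$, $y_l=(K-1)e^{-\nu l/n}$ and $\nu=(1-\alpha)/(2\varepsilon)$. Cauchy's determinant formula

$$\det\Big[\frac1{x_i+y_l}\Big]=\frac{\prod_{i<i'}(x_{i'}-x_i)(y_{i'}-y_i)}{\prod_{i,l}(x_i+y_l)}$$

gives $|\det B|\ge(c/n)^{n^2}$. By Cramer's rule, $\|B^{-1}\chi\|_1\le e^{n^3}$ for all $\chi\in\{\pm1\}^n$ once $n$ is large.

*Step 4: the lower bound for all estimators.* Let $n=2^D$ be the largest power of two with $e^{n^3}\le N^{1/6}$. Then $D\asymp\log\log N$. List $\{\pm1\}^D$ as $\omega^1,\dots,\omega^n$. Put $\gamma=\sqrt{D/N}$ and

$$v^j=2\gamma B^{-1}(\omega_j^1,\dots,\omega_j^n)^\top\qquad(1\le j\le D).$$

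Then $\|v^j\|_1^2\le4\gamma^2N^{1/3}=o(\gamma)$. By (8), $\omega^l_j\,h_l(\mu_{v^j})\in[\gamma,3\gamma]$ for large $N$. Lemma 4 gives $\mathfrak M_N\gtrsim D/N$.

*Step 5: a target with two nearest predictors.* Fix a large $n$. Let $\mu_i$ be the probe cloud of $t$ times the $i$th basis vector, and set

$$\mathcal A=\{(h(\mu_i))_{i\le n}:h\in\mathcal H\}\subset\mathbb R^n.$$

For small fixed $t>0$, the set $\mathcal A$ spans $\mathbb R^n$ by (8). By Lemma 2, it is compact and has box dimension $O(KC)$, so it has empty interior when $n$ is large.

We claim that some $y$ with $\|y\|<1/2$ has two nearest points in $\mathcal A$. We use Federer's inequality [23, Theorem 4.8(7)]. Suppose nearest points are unique throughout the open ball of radius $s$ about $a\in\mathcal A$, and $a$ is the unique nearest point to $x$. Then

$$\langle x-a,a'-a\rangle\le\|x-a\|\,\|a'-a\|^2/(2s)\qquad\text{for all }a'\in\mathcal A.$$

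If the claim fails, apply this with $s=1/4$ to points $x\notin\mathcal A$ tending to $0$. Their nearest points tend to $0$ as well. A subsequential limit of $(x-a)/\|x-a\|$ is a unit vector $v$ with $\langle v,a'\rangle\le2\|a'\|^2$ on $\mathcal A$. Replacing $a'$ by small positive and negative multiples gives $v\perp\mathcal A$. This contradicts the fact that $\mathcal A$ spans.

*Step 6: the lower bound for one template.* Let $a_+\ne a_-$ be nearest points to this $y$, and put $y_\pm=y\pm s(a_+-a_-)$ with $s=c/\sqrt N$. Under $P_\pm$, let $\mu$ be uniform on the $\mu_i$, and let $Y\in\{\pm1\}$ have conditional means $y_\pm$. If $h\in\mathcal H$ has value vector $a$, then

$$n\big(\mathcal E_+(h)+\mathcal E_-(h)\big)\ge\sum_\pm\big(\|a-y_\pm\|^2-\|a_\pm-y_\pm\|^2\big)\ge2s\|a_+-a_-\|^2 .$$

The two sample laws have divergence $O(Ns^2)$, so their total variation distance is at most $1/2$ for small $c$. Integrating the display against the minimum of the two laws gives $\mathfrak M_N^{\rm one}\gtrsim N^{-1/2}$. $\square$

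### A.5. The exact dependence on the architecture

**Assumption 2 (Nondegenerate geometry).** We have $0<\alpha<1$, and $\kappa$ is monotone. For some $\varrho\le R$ with $\kappa(\sqrt3\varrho)\ne\kappa(\varrho)$, the domain $\Omega$ contains a closed planar disc of radius $\varrho$.

Truncated distances and Gaussian kernels qualify on any domain with interior in dimension at least two. In this section, constants may also depend on $\alpha$, $\kappa$ and $\varrho$. We take $\varepsilon$ sufficiently small and assume

$$S\ge3,\qquad C\ge4\ \ (C\ge5\text{ if }K\text{ is odd}),\qquad\max(K,C,S)\le\varepsilon^{-1/4}.\tag{9}$$

A quantity is *negligible* if it is $O(\exp(-c\varepsilon^{-1/2}))$. All estimates are uniform in $K$, $C$, $S$ and $J$.

Center the disc at $e_0=0$, and let $e_1,e_2,e_3$ lie on its boundary at mutual angles $2\pi/3$. We call the indices $x\in\{0,1,2,3\}$ *sites*. Set

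$$\kappa_1=\frac{\kappa(2\varrho)-\kappa(0)}2,\qquad\eta=\frac{\kappa(\sqrt3\varrho)-\kappa(\varrho)}{2\kappa_1}\in(0,1],\qquad\lambda=\frac{2\alpha\kappa_1^2}\varepsilon\le\frac1{2\varepsilon}.$$

For signs $\sigma,\sigma'$ we can then write

$$\kappa(\|\sigma e_x-\sigma'e_{x'}\|)=\bar\kappa_{xx'}-\sigma\sigma'\kappa_1\Gamma_{xx'},\tag{10}$$

where $\Gamma_{xx'}=0$ if either site is $0$, and otherwise $\Gamma_{xx}=1$ and $\Gamma_{xx'}=-\eta$ for $x\ne x'$.

For now let $K=2K'$. A *network* is a finite list of units $i$, with masses $a_i$ summing to one, sites $x_i$, and biases $|\xi_i|\le(1-\alpha)/(2\varepsilon)$. The *weight* of a unit is $w_i=\lambda a_i$.

Exactly $K'$ units are *addressed*, one to each $k\le K'$, and they have a common mass of at most $K^{-2}$. One of them, with address $k_*$, is the *input* and is assigned a channel $c_*\le C-3$. For $\theta\in[-1,1]^{K'\times(C-3)}$, define

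$$\Psi_\theta(y)_i=\tanh\Big(\xi_i+\theta_{k_*c_*}\mathbf 1\{i\text{ is the input}\}+\sum_{i'}\Gamma_{x_ix_{i'}}w_{i'}y_{i'}\Big).$$

**Lemma 5 (Network simulation).** *There are predictors $h_\theta\in\mathcal H$, independent of the network, and for each network a cloud $\mu$, independent of $\theta$, with the following property. If $\bar y^0=0$ and $\|\bar y^s-\Psi_\theta(\bar y^{s-1})\|_\infty$ is negligible for $1\le s\le S$, then up to a negligible error*

$$h_\theta(\mu)=\frac\varepsilon{1-\alpha}\sum_ia_i\xi_i\bar y^S_i .$$

*Proof. Construction.* Index the atoms by $(k,\tau)$ with $k\le K'$ and $\tau=\pm1$. Let $n_1,\dots,n_{K'}$ be equally spaced unit vectors in $\mathbb R^2$. Take $W=I$, uniform $b$, $L_{k\tau}=(\tau\varrho,0,\dots,0)$, and

$$g_{k\tau}=\Big(t_kn_k,\ \frac\tau2,\ \frac{\tau\varepsilon\theta_k}{1-\alpha}\Big)\in\mathbb R^2\times\mathbb R\times\mathbb R^{C-3}.$$

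Choose $t_k=\frac12+O(\varepsilon)$ so that $\|g_{k\tau}\|^2=\frac12$. The head is $h_\theta=K^{-1}\sum_{k,\tau}\tau\,(z_{k\tau})_3$.

Unit $i$ contributes two points $(i,\sigma)$, $\sigma=\pm1$. Each has mass $a_i/2$, location $\sigma e_{x_i}$, and feature

$$f_{i\sigma}=\Big(\frac{o_i}2,\ \frac{\sigma\varepsilon\xi_i}{1-\alpha},\ \frac{\sigma d_i}2\Big).$$

Here $o_i=n_k$ if the unit has address $k$, and $o_i=0$ if it has no address. The vector $d_i$ is the $c_*$th basis vector for the input and zero for all other units. All features have norm at most one.

*Symmetry.* Define $y_i^s=a_i^{-1}\sum_{\sigma,k,\tau}\sigma\tau\,T^{(s)}_{i\sigma,k\tau}$, so that $y^0=0$. Suppose $T^{(s)}$ is invariant under $(\sigma,\tau)\mapsto(-\sigma,-\tau)$, as $T^{(0)}$ is. The entries of $\mathsf D$ have the form $\text{const}-\tau\tau'\kappa_1$. When $\mathsf CT^{(s)}\mathsf D$ is expanded using (10), the two mixed terms vanish by this invariance.

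Up to terms independent of the atom, we obtain $X^{(s)}_{i\sigma,k\tau}=U_{ik}+\sigma\tau V_{ik}$, where

$$U_{ik}=\frac{1-\alpha}\varepsilon\,t_k\langle o_i,n_k\rangle,\qquad V_{ik}=\xi_i+\langle d_i,\theta_k\rangle+\sum_{i'}\Gamma_{x_ix_{i'}}w_{i'}y^s_{i'}.$$

Each Sinkhorn iterate therefore has the same potential $\psi_k$ at $(k,+)$ and $(k,-)$, and the invariance passes to $T^{(s+1)}$. Moreover

$$\pi_{i\sigma,k\tau}=\bar\pi_{ik}\,\frac{1+\sigma\tau\tanh V_{ik}}2,\qquad\bar\pi_{ik}\propto e^{U_{ik}+\psi_k}\cosh V_{ik},\qquad\sum_k\bar\pi_{ik}=1.\tag{11}$$

*Balance for every $J$.* For an unaddressed unit, $\bar\pi_{ik}$ equals $s_k:=e^{\psi_k}/\sum_le^{\psi_l}$. For the unit with address $k$ and any $l\ne k$, we have

$$U_{ik}-U_{il}\gtrsim(\varepsilon K^2)^{-1}\ge\varepsilon^{-1/2},\qquad|V_{ik}-V_{il}|\le2 .$$

Thus $1-\bar\pi_{ik}$ is negligible whenever $\operatorname{osc}\psi\le\log4$.

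In particular, at $\psi=0$ every pair of atoms receives mass $1/K'$ up to a negligible error. So $\delta_0$ is negligible, and by (5) every $\delta_j$ is negligible. The addressed units have total mass at most $1/(4K')$, so this balance forces $s_k\in[1/(2K'),2/K']$ at every iteration. Hence $\operatorname{osc}\psi_j\le\log4$ for all $j$.

*Conclusion.* By (4) and (11), $\|y^{s+1}-\Psi_\theta(y^s)\|_\infty$ is negligible. The map $\Psi_\theta$ is $\lambda$-Lipschitz in the maximum norm, and $S\log\lambda=o(\varepsilon^{-1/2})$. Therefore $\|y^S-\bar y^S\|_\infty$ is negligible. Finally, the chosen head equals $\frac\varepsilon{1-\alpha}\sum_ia_i\xi_iy_i^S$ exactly. $\square$

**Lemma 6 (Digit extraction).** *Under Assumption 2 and (9), the hypothesis of Lemma 4 holds with $\gamma\asymp1$ and $D\asymp KCS\log(1/\varepsilon)$.*

*Proof.* Assume first that $K$ is even.

*Step 1: a clock.* Let $\Delta=(1-\alpha)\lambda/(6S)\gtrsim\varepsilon^{-3/4}$. Place the following *heavy* units at site 1, and prescribe their values for $1\le s\le S$.

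| Unit | Weight | Bias | Value $\bar y^s$ |
|---|---|---|---|
| clock $n$, for $1\le n\le S$ | $\Delta/2$ | $-(n-\frac32)\Delta$ | $+1$ if $s\ge n$, otherwise $-1$ |
| ballast | $3S\Delta/2$ | $(S-2)\Delta/6$ | $+1$ |
| output | $S\Delta$ | given below | $-1$ for $s<S$ |

With $\bar y^0=0$, the heavy units satisfy

$$\sum_{i\text{ heavy}}w_i\bar y_i^s=s\Delta\qquad(0\le s<S).\tag{12}$$

We will add *light* units at sites $1,2,3$, of total weight $O(\varepsilon^{-1/2})$. The light units and the output are called *timed*. A timed unit has an active time $s_i\in\{1,\dots,S\}$ and a base bias $\xi_i^0=O(\varepsilon^{-1/2})$. At all other times $s\ge1$, we prescribe $\bar y_i^s=\operatorname{sign}(\Gamma_{x_i1}(s-s_i))$. Its actual bias is

$$\xi_i=\xi_i^0-\sum_{i'\text{ not active at }s_i-1}\Gamma_{x_ix_{i'}}w_{i'}\bar y_{i'}^{s_i-1}=-\Gamma_{x_i1}(s_i-1)\Delta+O(\varepsilon^{-1/2}),$$

which does not depend on $\theta$. At its active time, we set $\bar y_i^{s_i}=\Psi_\theta(\bar y^{s_i-1})_i$, that is,

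$$\bar y_i^{s_i}=\tanh\Big(\xi_i^0+\theta_{k_*c_*}\mathbf 1\{i\text{ is the input}\}+\sum_{i':\,s_{i'}=s_i-1}\Gamma_{x_ix_{i'}}w_{i'}\bar y_{i'}^{s_i-1}\Big).\tag{13}$$

To check the other prescribed values, use (12). Up to $O(\varepsilon^{-1/2})$, the argument of $\tanh$ at time $s$ is $(s-n+\frac12)\Delta$ for clock $n$, at least $\Delta/6$ for the ballast, and $\Gamma_{x_i1}(s-s_i)\Delta$ for an inactive timed unit. Each has the prescribed sign and has size at least $c\varepsilon^{-3/4}$. Thus $\bar y$ satisfies the hypothesis of Lemma 5, and the timed units carry out the layered computation (13).

*Step 2: step functions.* Let $Q=2^\ell$ be the largest power of two not exceeding $\varepsilon^{-1/8}$. A step function with values $\pm1$ and at most $Q$ jumps $u_q\in[-\frac12,\frac12]$ can be written as

$$\chi(t)=\xi^0+\sum_q\iota_q\operatorname{sign}(t-u_q),\qquad\iota_q\in\{\pm1\},\quad|\xi^0|\le1 .$$

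Suppose the only unit active at time $s$ has site $x$, weight $Q^2$ and value $t$. Let $x',x''$ be the other two nonzero sites. For each jump, add a unit of weight $1/\eta$ that is active at time $s+1$:

- if $\iota_q=-1$, place it at $x$ with base bias $-Q^2u_q$;
- if $\iota_q=+1$, place it at $x''$ with base bias $\eta Q^2u_q$.

By (13), a unit at $x'$ with base bias $\xi^0$, active at time $s+2$, then takes the value

$$\varphi_\chi(t)=\tanh\Big(\xi^0+\sum_q\iota_q\tanh\big(\eta_qQ^2(t-u_q)\big)\Big),$$

where $\eta_q=1$ in the first case and $\eta_q=\eta$ in the second. This continuous function does not depend on $x$ or $x'$. At distance at least $1/(4Q)$ from all jumps, it equals $\chi(t)\tanh1+O(Qe^{-\eta Q/2})$.

*Step 3: digits.* Divide $[-\frac12,\frac12]$ into $Q$ equal cells, numbered $0,\dots,Q-1$. Let $I_q$ be the closed middle half of cell $q$.

Let $\varphi$ be the function of Step 2 for a $\chi$ that jumps at every cell midpoint. At the two endpoints of $I_q$, it takes values near $\tanh1$ and $-\tanh1$, in some order. Since $\tanh1>\frac12$, we have $\varphi(I_q)\supseteq[-\frac12,\frac12]$.

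Put $n=\lfloor(S-1)/2\rfloor$. Choosing preimages backwards shows that for any digits $q_0,\dots,q_{n-1}$ there is $t\in[-\frac12,\frac12]$ with

$$\varphi^{\circ j}(t)\in I_{q_j}\qquad(0\le j<n).\tag{14}$$

For $1\le l\le\ell$, let $\varphi_l$ come from the step function whose value on cell $q$ is the $l$th bit of $q$, coded as $\pm1$. On $I_q$, it equals that bit times $\tanh1$, up to $o(1)$.

For each $k_*\le K'$, $c_*\le C-3$, $0\le j<n$ and $l\le\ell$, build a network as follows. The input has base bias $0$, weight $Q^2$, and active time $S-2j-2\ge1$. It is followed by $j$ copies of the construction for $\varphi$ and one for $\varphi_l$. The last unit is the output. The units joining consecutive copies have weight $Q^2$, and the sites of the input, joining units and output alternate between 1 and 2, ending at 1. The output value is then

$$\bar y^S_{\rm out}=\varphi_l\big(\varphi^{\circ j}(\tanh\theta_{k_*c_*})\big).\tag{15}$$

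This is an admissible network. The light weight is $O(SQ^2)=O(\varepsilon^{-1/2})$, and the heavy mass is $(1-\alpha)/2$. All biases are at most $2S\Delta\le(1-\alpha)/(2\varepsilon)$ in absolute value. The input has mass $Q^2/\lambda\le K^{-2}$. We place the other $K'-1$ addressed units at site 0, together with one unit that carries the remaining mass. These have bias and value zero and affect no other unit.

*Step 4: the readout.* In $\sum_iw_i\xi_i\bar y_i^S$, the clocks contribute $-S(S-2)\Delta^2/4$, and the ballast cancels this exactly. The remaining terms sum to $-S(S-1)\Delta^2\,\bar y^S_{\rm out}+O(S\Delta\varepsilon^{-1/2})$. By Lemma 5,

$$-h_\theta(\mu)=\gamma_0\big(\bar y^S_{\rm out}+o(1)\big),\qquad\gamma_0=\frac{(1-\alpha)\varepsilon\lambda}{36}\cdot\frac{S-1}S\asymp1 .$$

We have constructed $D=K'(C-3)n\ell\asymp KCS\log(1/\varepsilon)$ clouds. Any assignment of signs to them specifies $n$ digits for each pair $(k_*,c_*)$. Choose $t$ by (14), and set $\theta_{k_*c_*}=\operatorname{artanh}t\in[-1,1]$. By (15), the predictor $-h_\theta\in\mathcal H$ has the assigned signs, with absolute values $\gamma_0(\tanh1+o(1))$. Take $\gamma=\gamma_0/2$.

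*Step 5: odd $K$.* Apply the construction with $K-1$ atoms and $C-1$ channels, and set the last channel to zero. Replace one atom by two copies, each with half its mass and half its head coefficient. Give both copies the value $\sqrt{\varepsilon\log2/(1-\alpha)}$ in the last channel.

Each copy then has half the original column of $e^X$. By induction, each carries half the original column of every plan, and all other columns are unchanged. The predictor is therefore unchanged. $\square$

**Theorem 3 (Minimax dependence on the architecture).** *Under Assumption 2 there is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and (9) holds, then for all $J\ge1$ and $N\ge1$,*

$$\mathfrak M_N\gtrsim\min\Big\{1,\frac{KCS\log(1/\varepsilon)}N\Big\},$$

*even over laws with $f^*\in\mathcal H$. If also $b_0\ge\varepsilon$ and $N\le\varepsilon^{-S}$, then $\tilde h$ attains this bound up to a constant. The constants and $\varepsilon_0$ depend only on $\alpha,\kappa,\varrho,R$ and $r$.*

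*Proof.* The lower bound follows from Lemmas 4 and 6. Under the additional conditions, both $\mathcal V$ and $KC\log N$ are $O(KCS\log(1/\varepsilon))$. Theorem 1 and the trivial bound $\mathcal E(\tilde h)\lesssim1$ give the upper bound. $\square$
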